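# Input-to-State Stable Trajectory Tracking of Unsaturated Underactuated UAVs under Sensor Errors of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies trajectory tracking for a rigid body driven by one nonnegative thrust and three torques, with no upper limit on these inputs. Rubio Scola et al. proved that an error model of this vehicle is strongly integral input-to-state stable with respect to a perturbing force, when measurements and parameters are exact. We construct a controller with memory that makes the full rigid-body model input-to-state stable, globally and with linear gain. The estimate covers perturbing forces and torques, errors in the measured position, velocity, attitude and angular velocity, and errors in the mass, inertia and thrust axis. Perturbations and measurement errors may have any size, unknown to the controller, and the attitude reading may be entirely false. The mass, the inertia and the speed of the thrust axis must lie in known ranges. After a fixed time, the bound no longer involves the initial state and depends only on a recent window of fixed length. The reference must be feasible, with bounded thrust, angular velocity and angular acceleration. Its thrust must be uniformly positive on average, and its position must be known over a finite horizon. For any known reference with bounded acceleration, such a bound holds for position and velocity up to an arbitrarily small offset.

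## I. INTRODUCTION

Input-to-state stability (ISS) and its integral variant (iISS) are standard tools for measuring how perturbations affect a nonlinear feedback loop [2], [3]. For an unmanned aerial vehicle (UAV), perturbations enter through the airframe, as wind does, and also through the sensors. Sensor errors are especially harmful when the vehicle is underactuated. It must rotate to aim its thrust, so a wrong attitude reading can turn a correcting force into a destabilizing one.

### A. Frameworks for Robustness Analysis

ISS bounds the state for every bounded input. Strong iISS [3] is weaker. It bounds the state for inputs of finite energy and for inputs below some amplitude, but allows divergence under a large sustained input.

Stabilizability does not by itself provide ISS with respect to measurement errors, as Freeman's counterexample for static feedback shows [4]. Global results exist for strict-feedback systems [5] and for scalar control-affine systems [6]. For general stabilizable systems, sampling gives semi-global practical robustness to sufficiently small errors [7]. None of these results covers large errors on an underactuated rigid body.

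### B. Related Work

The geometric controller in [8] tracks almost globally on $\mathrm{SE}(3)$. The topology of $\mathrm{SO}(3)$ prevents global asymptotic stabilization by continuous feedback [9], and discontinuous static feedback cannot achieve it robustly [10]. Hybrid controllers overcome this obstruction [11], [12]. A recent one [13] achieves global asymptotic and semi-global exponential tracking under input limits. Its robustness to disturbances, parameter errors and noise is nominal, meaning that these must be sufficiently small.

The authors of [14] allow unbounded thrust and obtain practical tracking of every smooth position reference, including free fall. They leave input-to-state practical stability for future work [14, Remark 4]. Fixed-time versions of ISS are studied in [15] and applied to the fully actuated attitude subsystem in [16].

Our starting point is Theorem 1 of Rubio Scola et al. [1]. Using Geometric Algebra (GA), they write the tracking error as a cascade of two linear systems with a nonlinear coupling. For references with bounded acceleration, they prove that this cascade is Strongly iISS with respect to a perturbing force. Their memoryless law uses exact parameters and exact measurements, including acceleration and jerk. Their error model identifies the derivative of the bivector angle with the angular velocity, which is exact for rotations in a fixed plane but not in general. We use the exact kinematics.

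Several ingredients of our design are known. Periodic replanning of open-loop controls is the iterative state steering of [17]. Short test inputs are used to learn the response of an unknown system in [18], and of an unknown quadrotor in [19]. Overpowering bounded errors by scaling is in the spirit of homogeneous approximation at infinity [20].

### C. Main Results

Let $E(t)$ be the tracking error in position, velocity, attitude and angular velocity. Let $D[s,t]$ be the integral over $[s,t]$ of the perturbations and model errors, plus the supremum of the measurement error. Under Assumptions 1–3 below, Theorem 1 provides a controller and constants $C,T$ such that, from every initial state,

$$E(t)\le C\,D[\max\{t_0,t-2T\},\,t]\qquad\text{for all } t\ge t_0+T .$$

Before that time, $E(t)\le C(E(t_0)+D[t_0,t])$. The contributions are the following.

- Strong iISS is strengthened to ISS with linear gain and finite memory, for both forces and torques, on the exact model.
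- The same estimate covers errors of any size in all four measured quantities. We know of no earlier controller for this vehicle that is ISS with respect to such errors, with any gain.
- The estimate also covers errors in the mass, inertia and thrust axis, within arbitrary known ranges. Neither acceleration nor jerk is measured.
- Every known reference with bounded acceleration admits such an estimate for position and velocity, up to an arbitrarily small offset (Corollary 1).

The controller differs from that of [1]. It has memory, previews the position reference, and uses thrust pulses that grow with the measured error. Theorem 1 also requires a feasible reference whose thrust is uniformly positive on average.

Section II fixes notation and Section III presents the model. Section IV contains the controller and the stability proof. Section V revisits the scenarios of [1], Section VI compares guarantees, and Section VII concludes.

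## II. NOTATION AND TERMINOLOGY

A GA rotor $R$ acts on vectors by $x\mapsto RxR^\dagger$ [21]. We represent it by the matrix of this map in $\mathrm{SO}(3)$, so opposite rotors are identified. Bivectors are represented by their dual vectors. We write $a^\times x=a\times x$, and $\|\cdot\|$ is the Euclidean or induced norm. If $\dot R=R\Omega^\times$, then $\Omega$ is the *body rate* of $R$.

The rotation angle $\theta(R,R')\in[0,\pi]$ of $R^\top R'$ is the bi-invariant distance on $\mathrm{SO}(3)$, and $\|R-R'\|\le\theta(R,R')$. For curves with body rates $\Omega$ and $\Omega'$, the derivative of $RR'^\top$ is $R(\Omega-\Omega')^\times R'^\top$. Hence

$$\theta(R(t),R'(t))\le\theta(R(s),R'(s))+\int_s^t\|\Omega-\Omega'\|. \tag{1}$$

For unit vectors $x\ne-y$, let $\mathcal A(x,y)$ be the rotation with rotor $(1+yx)/\|1+yx\|$. It maps $x$ to $y$, depends smoothly on $(x,y)$, and satisfies $\mathcal A(x,x)=I$.

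Let $U_1,\dots,U_{12}$ be the rotations of a regular tetrahedron, with rotors

$$1,\quad \mathbf e_1\mathbf e_2,\quad \mathbf e_2\mathbf e_3,\quad \mathbf e_3\mathbf e_1,\quad \tfrac12(1\pm\mathbf e_1\mathbf e_2\pm\mathbf e_2\mathbf e_3\pm\mathbf e_3\mathbf e_1).$$

Their matrices are $\Pi^kS$ for $k=0,1,2$, where $\Pi$ permutes the coordinates cyclically and $S$ is one of the four diagonal sign matrices of determinant one. We have $\sum_SS=0$ and $\sum_SSxx^\top S=4\operatorname{diag}(x_1^2,x_2^2,x_3^2)$. Summing over $k$ gives, for every unit vector $x$,

$$\sum_{i=1}^{12}U_ix=0,\qquad \sum_{i=1}^{12}(U_ix)(U_ix)^\top=4I. \tag{2}$$

This is a standard example of a tight frame generated by a group [22].

## III. DEVELOPMENT OF THE MODEL

### A. Equations of Motion and Assumptions

Units are fixed throughout, and $\mathbf e_3$ points down. The state $X=(\xi,v,R,\Omega)$ obeys

$$\dot\xi=v,\qquad m\dot v=mg\mathbf e_3-fRb(t)+w, \tag{3}$$

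$$\dot R=R\Omega^\times,\qquad J\dot\Omega=(J\Omega)\times\Omega+\tau+d. \tag{4}$$

The inputs are the thrust $f\ge0$ and the torque $\tau\in\mathbb R^3$, and $w,d$ are perturbations. The unit vector $b(t)$ is the thrust axis in body coordinates. As in [1], it may move and is not controlled.

The controller receives

$$Y=(Y_\xi,Y_v,Y_R,Y_\Omega)=(\xi+n_\xi,\ v+n_v,\ RN,\ \Omega+n_\Omega), \tag{5}$$

where $N(t)\in\mathrm{SO}(3)$.

**Assumption 1.** The mass $m$ is a constant in $[\underline m,\overline m]$. The inertia $J$ is constant and symmetric, with eigenvalues in $[\underline\jmath,\overline\jmath]$. The axis $b$ is $\Lambda$-Lipschitz. These five positive bounds are arbitrary but known. In place of $m,J,b$, the controller has nominal values $m_0,J_0$ in the same ranges and a unit vector $b_0(t)$ whose derivative is bounded and Lipschitz.

**Assumption 2.** The signals $w,d$ are locally integrable. The signals $n_\xi,n_v,N,n_\Omega$ are Borel measurable and locally bounded. No bound on any of them is known.

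A *plan* is a curve $X_p=(\xi_p,v_p,R_p,\Omega_p)$, together with a measurable thrust $f_p\ge0$, such that $\Omega_p$ is Lipschitz and

$$\dot\xi_p=v_p,\qquad m_0\dot v_p=m_0g\mathbf e_3-F_p,\qquad \dot R_p=R_p\Omega_p^\times, \tag{6}$$

where $F_p=f_pR_pb_0$. The plan is *$L$-bounded* if $f_p$, $\|\Omega_p\|$ and $\|\dot\Omega_p\|$ are at most $L$ almost everywhere.

**Assumption 3.** The reference $(X_d,f_d)$ is an $L_d$-bounded plan on $[0,\infty)$. For some $h,c>0$,

$$\int_t^{t+h}f_d\ge c\qquad\text{for all }t\ge0. \tag{7}$$

At time $t$, the controller knows $\xi_d$ on $[t,t+2h]$ and the current values of $R_d,\Omega_d,\dot\Omega_d,b_0,\dot b_0,\ddot b_0$.

The preview determines $F_d=m_0(g\mathbf e_3-\ddot\xi_d)$ and $f_d=\|F_d\|$. Condition (7) permits intervals of free fall. If $f_d$ is bounded away from zero, then $h$ may be any positive number.

### B. Error Measures

The distance between two states is

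$$\rho(X,X')=\|\xi-\xi'\|+\|v-v'\|+\theta(R,R')+\|\Omega-\Omega'\|.$$

The tracking error is $E=\rho(X,X_d)$, and we write $\xi_e=\xi-\xi_d$ and $v_e=v-v_d$. The measurement error is

$$n=\rho(X,Y)=\|n_\xi\|+\|n_v\|+\theta(N,I)+\|n_\Omega\|.$$

All perturbations are collected in

$$\begin{aligned}\delta&=\|w\|+\|d\|+|m-m_0|+\|J-J_0\|+\|b-b_0\|,\\ D[s,t]&=\int_s^t\delta+\sup_{[s,t]}n .\end{aligned} \tag{8}$$

Put $\ell=2h$. The letter $C$ denotes constants that may change from line to line, and $O(a)$ denotes a quantity of norm at most $Ca$. Unless stated otherwise, these constants depend only on $g$ and on the constants in Assumptions 1 and 3.

### C. Error Bounds along a Plan

The gyroscopic term in (4) is quadratic. The next bound is nevertheless linear in the errors, whatever their size.

**Lemma 1.** *Let $\Omega_p$ be Lipschitz and put $\tilde\Omega=\Omega-\Omega_p$. Suppose that $\tau=-k\tilde\Omega+\tau'$, where $k\ge0$ is constant and $\tau'$ is locally integrable. Define*

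$$q=\tau'+d+(J\Omega_p)\times\Omega_p-J\dot\Omega_p,\qquad K=\exp\Big(\frac{\overline\jmath}{\underline\jmath}\int_s^t\|\Omega_p\|\Big).$$

*Then*

$$\|J\tilde\Omega(t)\|\le K\Big(e^{-k(t-s)/\overline\jmath}\|J\tilde\Omega(s)\|+\int_s^te^{-k(t-\sigma)/\overline\jmath}\|q(\sigma)\|\,d\sigma\Big). \tag{9}$$

*Proof.* From (4),

$$J\dot{\tilde\Omega}=(J\tilde\Omega)\times\Omega+(J\Omega_p)\times\tilde\Omega-k\tilde\Omega+q .$$

The first term on the right is orthogonal to $J\tilde\Omega$. Also $\tilde\Omega^\top J\tilde\Omega\ge\|J\tilde\Omega\|^2/\overline\jmath$. Thus $y=\|J\tilde\Omega\|$ satisfies, almost everywhere,

$$\dot y\le\big((\overline\jmath/\underline\jmath)\|\Omega_p\|-k/\overline\jmath\big)y+\|q\|.$$

Gronwall's inequality gives (9). ∎

To *execute* a plan means to apply $f=f_p$ and $\tau=J_0\dot\Omega_p-(J_0\Omega_p)\times\Omega_p$.

**Lemma 2.** *If an $L$-bounded plan is executed on $[s,s+\ell]$, then on that interval*

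$$\rho(X(t),X_p(t))\le C_L\Big(\rho(X(s),X_p(s))+\int_s^t\delta\Big), \tag{10}$$

*where $C_L$ depends also on $L$.*

*Proof.* Apply Lemma 1 with $k=0$. Here

$$q=d+(J_0-J)\dot\Omega_p+((J-J_0)\Omega_p)\times\Omega_p,$$

so $\|q\|\le(1+L+L^2)\delta$. This bounds $\|\Omega-\Omega_p\|$, and (1) then bounds $\theta(R,R_p)$. Finally,

$$\|\dot v-\dot v_p\|\le\frac{\|w\|}{m}+L\Big\|\frac{Rb}{m}-\frac{R_pb_0}{m_0}\Big\|\le C_L\big(\delta+\theta(R,R_p)\big).$$

Integrating twice completes the proof. ∎

## IV. CONTROL STRATEGY

The controller works in slots of length $\ell$. A *steering slot* removes a moderate error by executing a plan that starts at the measured state. A *recovery slot* reduces a large error without trusting the attitude reading.

### A. Steering from Moderate Errors

We use two attitude constructions.

*1) Merging onto a moving frame.* Let $B(t)\in\mathrm{SO}(3)$ have a bounded Lipschitz body rate $\Omega_B$. Suppose that we are given a pair $(R_*,\Omega_*)$ at time $s$ and a duration $\Delta$. Choose $\vartheta$ with $\exp(\vartheta^\times)=B(s)^\top R_*$ and $\|\vartheta\|\le\pi$. Put $\omega=\Omega_*-\exp(-\vartheta^\times)\Omega_B(s)$ and $u=(t-s)/\Delta$, and define

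$$R_p=BQ,\qquad Q=\exp\big((1-3u^2+2u^3)\vartheta^\times\big)\exp\big(\Delta\,u(1-u)^2\omega^\times\big).$$

The body rate of $R_p$ is $\Omega_p=Q^\top\Omega_B+\Omega_Q$, where $\Omega_Q$ is that of $Q$. Hence $(R_p,\Omega_p)$ equals $(R_*,\Omega_*)$ at time $s$ and $(B,\Omega_B)$ at time $s+\Delta$. Both $\theta(Q,I)$ and $\|\Omega_Q\|$ are at most a constant times $\|\vartheta\|+\|\omega\|$, so

$$\theta(R_p,B)+\|\Omega_p-\Omega_B\|\le C\big(\theta(R_*,B(s))+\|\Omega_*-\Omega_B(s)\|\big). \tag{11}$$

Here $C$ depends on $\Delta$ and on the bound for $\Omega_B$. Likewise, $\dot\Omega_p$ is bounded in terms of $\Delta$, $\|\Omega_*\|$ and the bounds for $\Omega_B$ and $\dot\Omega_B$. No future value of $B$ is used.

*2) Holding a thrust direction.* If $B$ has body rate $\dot b_0\times b_0$, then $Bb_0$ is constant, because $(\dot b_0\times b_0)\times b_0=-\dot b_0$. Such a $B$ is a *holding frame* for a vector $F$ if $\|F\|Bb_0=F$. Every $F$ has one.

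**Lemma 3.** *For every $M\ge1$ there is an $L$ with the following property. If $s\ge0$ and $r=\rho(Z,X_d(s))\le M$, then some $L$-bounded plan on $[s,s+\ell]$ satisfies*

$$X_p(s)=Z,\qquad X_p(s+\ell)=X_d(s+\ell),\qquad \rho(X_p,X_d)\le Lr .$$

*The plan can be generated from the information in Assumption 3.*

*Proof.* The offset $p=\xi_p-\xi_d$ satisfies $m_0\ddot p=F_d-F_p$. On an interval $[s_1,s_2]$, the conditions $p(s_2)=\dot p(s_2)=0$ are therefore equivalent to

$$\int_{s_1}^{s_2}(F_p-F_d)\,dt=m_0\dot p(s_1),\qquad \int_{s_1}^{s_2}(t-s_1)(F_p-F_d)\,dt=-m_0p(s_1). \tag{12}$$

We distinguish two cases, separated by a constant $r_*\in(0,1]$ chosen below.

*Case (a): $r\le r_*$.* On $[s,s+h]$, take $f_p=f_d$ and merge onto $R_d$. By (11), $\|F_p-F_d\|\le Cr$, and hence $\rho(X_p,X_d)\le Cr$ there.

On the second half of the slot, put $s_1=s+h$, $\sigma=t-s_1$ and $\phi=\sigma^2(h-\sigma)^2$. We seek

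$$F_p=F_d+f_d\,\phi\,(\alpha+\sigma\beta),\qquad\alpha,\beta\in\mathbb R^3. \tag{13}$$

In each coordinate, (12) is a linear system with matrix

$$G=\int_0^hf_d(s_1+\sigma)\,\phi(\sigma)\begin{bmatrix}1&\sigma\\ \sigma&\sigma^2\end{bmatrix}d\sigma .$$

The functions on $[0,h]$ with values in $[0,L_d]$ and integral at least $c$ form a weak-\* compact subset of $L^\infty$. The matrix $G$ depends continuously on such a function. It is positive definite for each of them, since a nonzero affine function has at most one zero. Thus $\|G^{-1}\|\le C$ uniformly in $s$, and $\|\alpha\|+\|\beta\|\le Cr$.

Put $\zeta=\phi R_d^\top(\alpha+\sigma\beta)$. Then $\zeta,\dot\zeta,\ddot\zeta$ are $O(r)$, and $\zeta,\dot\zeta$ vanish at both endpoints. Choose $r_*$ so that $\|\zeta\|\le1/2$, and set

$$f_p=f_d\|b_0+\zeta\|,\qquad R_p=R_dQ,\qquad Q=\mathcal A\Big(b_0,\frac{b_0+\zeta}{\|b_0+\zeta\|}\Big).$$

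This realizes (13). The rotation $Q$ is a smooth function of $(b_0,\zeta)$ on a compact set, and it equals $I$ whenever $\zeta=0$. Therefore

$$\theta(Q,I)+\|\dot Q\|\le C(\|\zeta\|+\|\dot\zeta\|),\qquad \|\ddot Q\|\le C.$$

It follows that the two halves join with a continuous body rate, that the plan ends at $X_d(s+\ell)$, and that the stated bounds hold.

*Case (b): $r_*<r\le M$.* Divide the slot into five equal parts. Let $F_p$ equal constants $F_2,F_4$ on the second and fourth parts, and zero elsewhere. On $[s,s+\ell]$, (12) is a linear system for $F_2,F_4$ with the invertible matrix

$$\frac\ell5\begin{bmatrix}1&1\\3\ell/10&7\ell/10\end{bmatrix}.$$

Its solution is bounded in terms of $M$.

During the first part, merge onto a holding frame for $F_2$, and follow that frame during the second part. Do the same for $F_4$ during the third and fourth parts. During the fifth part, merge onto $R_d$. With $f_p=\|F_p\|$, this is a plan from $Z$ to $X_d(s+\ell)$. It is $C_M$-bounded for a constant depending on $M$, and $\rho(X_p,X_d)\le C_M\le(C_M/r_*)r$.

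In both cases, the only future data used are $F_d$ and $f_d$. ∎

**Steering slot.** At its starting time $s$, compute $r=\rho(Y(s),X_d(s))$. If $r\le M$, execute the plan of Lemma 3 with $Z=Y(s)$. Otherwise execute the reference. The threshold $M$ is fixed in Theorem 1.

### B. Recovery from Large Errors

When the measured error $r$ is large, the vehicle visits the twelve tetrahedral attitudes twice, relative to its unknown starting attitude, and fires a pulse at each. The first pass measures the effect of each pulse on the velocity. The second pass combines the pulses to produce a required change of velocity.

The maneuver takes time $\ell/r$. A gyroscope error of size $D$ then misdirects a pulse by $O(D/r)$. Each pulse has size $O(r)$, so the resulting velocity error is $O(D)$. This is the source of the linear gain.

To define the maneuver, set $U_{i+12}=U_i$ and divide $[0,\ell]$ into 48 equal parts. Let $\Gamma$ start at rest at $I$. For $i=1,\dots,24$, let it merge onto the constant frame $U_i$ during part $2i-1$ and rest there during part $2i$. Extend $\Gamma$ as a constant beyond $\ell$. Its body rate $\varpi$ is a fixed Lipschitz function supported in $[0,\ell]$.

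**Recovery slot.** At its starting time $s$, compute $r=\rho(Y(s),X_d(s))$. If $r\le1$, execute the reference. Otherwise put

$$\hat\xi_e=Y_\xi(s)-\xi_d(s),\qquad \hat v_e=Y_v(s)-v_d(s),\qquad z=-\hat v_e-\hat\xi_e/\ell .$$

Throughout the slot, apply the torque

$$\tau(t)=-r^2\big(Y_\Omega(t)-\Omega_c(t)\big),\qquad \Omega_c(t)=r\,\varpi(r(t-s)). \tag{14}$$

Let $I_i=[s_i^-,s_i^+]$ be the set of times $t$ for which $r(t-s)$ lies in part $2i$. The thrust is constant on $I_i$, with integral $\mu_i$, and is zero outside these 24 intervals.

For $i\le12$, take $\mu_i=r$. Let $\hat a_i$ be the projection of

$$\big(Y_v(s_i^-)-Y_v(s_i^+)\big)/r$$

onto the closed ball of radius $1/\underline m$ about the origin. For the second pass, take

$$\hat\gamma=\max\Big\{\frac13\sum_{i=1}^{12}\|\hat a_i\|^2,\ \frac4{\overline m^2}\Big\},\qquad \mu_{12+i}=\frac{\|z\|/\underline m-\hat a_i^\top z}{\hat\gamma}. \tag{15}$$

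The rule is causal. Since $\|z\|\le Cr$, it gives, whatever the measurements are,

$$0\le\mu_i\le Cr,\qquad i=1,\dots,24. \tag{16}$$

**Lemma 4.** *There is a constant $C_0$, independent of $M$, such that in every recovery slot*

$$E(t)\le C_0\big(E(s)+D[s,t]\big),\qquad s\le t\le s+\ell. \tag{17}$$

*Moreover, with $D=D[s,s+\ell]$,*

$$\|\xi_e(s+\ell)\|\le C_0(1+D),\qquad E(s+\ell)\le C_0\big(1+D+\|\xi_e(s)\|\big). \tag{18}$$

*Proof.* The triangle inequality gives $|r-E(s)|\le n(s)$. If $r\le1$, then $E(s)\le1+D$, and all claims follow from Lemma 2. Assume now that $r>1$.

*Step 1: angular velocity.* We have

$$\Omega_c(s)=0,\qquad\|\Omega_c\|\le Cr,\qquad\|\dot\Omega_c\|\le Cr^2,\qquad\int_s^{s+\ell}\|\Omega_c\|=\int_0^\ell\|\varpi\|.$$

Apply Lemma 1 with $\Omega_p=\Omega_c$, $k=r^2$ and $\tau'=-r^2n_\Omega$. The factor $K$ is bounded independently of $r$. Also $\|q\|\le Cr^2(1+n)+\|d\|$ and $\|\Omega(s)\|\le C(r+n(s))$. Hence

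$$\|\Omega(t)-\Omega_c(t)\|\le C\big(re^{-r^2(t-s)/\overline\jmath}+1+D[s,t]\big). \tag{19}$$

*Step 2: growth within the slot.* From (3) and (6),

$$\dot v_e=F_d/m_0+w/m-fRb/m. \tag{20}$$

By (16), $v_e(t)$ and $\xi_e(t)$ are $O(r+D[s,t])$. Together with (19) and $\theta\le\pi<\pi r$, this gives

$$E(t)\le C(r+D[s,t]). \tag{21}$$

Since $r\le E(s)+n(s)$, inequality (17) follows.

*Step 3: effect of one pulse.* Put $\eta=(1+D)/r$. The curve $R_c(t)=R(s)\Gamma(r(t-s))$ starts at $R(s)$ and has body rate $\Omega_c$. Integrating (19) and using (1),

$$\theta(R(t),R_c(t))\le C\eta,\qquad s\le t\le s+\ell/r .$$

On the same interval, $\|b(t)-b(s)\|\le\Lambda\ell/r$. Define $a_i=R(s)U_ib(s)/m$, a vector unknown to the controller. On $I_i$ we then have $Rb/m=a_i+O(\eta)$. By (16),

$$\int_{I_i}\frac{fRb}{m}\,dt=\mu_ia_i+O(1+D). \tag{22}$$

Furthermore, (2) gives

$$\sum_{i=1}^{12}a_i=0,\qquad\sum_{i=1}^{12}a_ia_i^\top=\gamma I,\qquad \gamma=\frac4{m^2}=\frac13\sum_{i=1}^{12}\|a_i\|^2. \tag{23}$$

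*Step 4: the first pass.* For $i\le12$, equations (3), (5) and (22) imply

$$Y_v(s_i^-)-Y_v(s_i^+)=ra_i+O(1+D).$$

The ball used in the projection contains $a_i$, so $\|\hat a_i-a_i\|\le C\eta$. Both vectors lie in that ball, so their squared norms also differ by $O(\eta)$. Since $\gamma\ge4/\overline m^2$, taking the maximum in (15) does not increase the distance to $\gamma$. Thus $|\hat\gamma-\gamma|\le C\eta$.

*Step 5: the second pass.* We have $a_{12+i}=a_i$. By (15) and (23),

$$\begin{aligned}-\sum_{i=1}^{24}\mu_ia_i&=\frac1{\hat\gamma}\sum_{i=1}^{12}a_i\hat a_i^\top z\\ &=z+\frac1{\hat\gamma}\Big((\gamma-\hat\gamma)I+\sum_{i=1}^{12}a_i(\hat a_i-a_i)^\top\Big)z .\end{aligned}$$

The last term is $O(\eta r)=O(1+D)$. The thrust is zero after time $s+\ell/r$. Therefore (20) and (22) give, for $s+\ell/r\le t\le s+\ell$,

$$v_e(t)=v_e(s)+z+O(1+D)=-\hat\xi_e/\ell+O(1+D). \tag{24}$$

*Step 6: the end of the slot.* By (21), $\xi_e$ changes by $O(1+D)$ on $[s,s+\ell/r]$. Integrating (24) over the rest of the slot,

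$$\xi_e(s+\ell)=\big(\xi_e(s)-\hat\xi_e\big)+\hat\xi_e/r+O(1+D)=O(1+D),$$

because $\|\hat\xi_e\|\le r$. This is the first bound in (18).

Next, (24) and $\|\hat\xi_e\|\le\|\xi_e(s)\|+D$ give $v_e(s+\ell)=O(1+D+\|\xi_e(s)\|)$. Finally, $\Omega_c(s+\ell)=0$ and $re^{-r^2\ell/\overline\jmath}\le C$, so (19) gives $\Omega(s+\ell)=O(1+D)$. Since $\Omega_d$ and the attitude error are bounded, the second bound in (18) follows. ∎

### C. Closed-Loop Control Design and Stability Analysis

From its starting time $t_0$, the controller repeats a cycle of length $T=3\ell=6h$. Each cycle consists of **two recovery slots followed by one steering slot**. No stored measurement passes from one slot to the next.

**Definition 1.** The closed loop is *finite-memory ISS with linear gain and settling time $T$* if there is a constant $C$ with the following property. For every $t_0\ge0$, every initial state, and all parameters and signals allowed by Assumptions 1 and 2, there is a unique solution on $[t_0,\infty)$, and

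$$E(t)\le C\big(E(t_0)+D[t_0,t]\big),\qquad t_0\le t\le t_0+T, \tag{25}$$

$$E(t)\le C\,D[\max\{t_0,t-2T\},\,t],\qquad t\ge t_0+T. \tag{26}$$

**Theorem 1 (Closed-loop stability and robustness).** *Let Assumptions 1–3 hold. With $C_0$ from Lemma 4, put $C_1=C_0+C_0^2$ and fix any $M\ge2C_1+1$. Then the controller above has $f\ge0$ and makes (3)–(5) finite-memory ISS with linear gain and settling time $T=6h$. The constant $C$ depends only on $M$, $g$ and the constants in Assumptions 1 and 3.*

*Proof.* The thrust is nonnegative by construction and by (16). In each slot, (4) is a Carathéodory equation that is locally Lipschitz in the state, and Lemma 1 excludes finite escape. Equation (3) is then solved by successive integrations. All slots have length $\ell$, so the solution exists and is unique on $[t_0,\infty)$.

Consider a steering slot starting at $s$. If $r\le M$, its plan starts at $Y(s)$, so Lemma 2 gives $\rho(X(t),X_p(t))\le CD[s,t]$. Lemma 3 and $r\le E(s)+n(s)$ then yield

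$$E(t)\le C\big(E(s)+D[s,t]\big),\qquad s\le t\le s+\ell, \tag{27}$$

$$E(s+\ell)\le C\,D[s,s+\ell]. \tag{28}$$

If $r>M$, inequality (27) still holds, by Lemma 2 applied to the reference.

Let $t_k=t_0+kT$. Combining (17) and (27) over the three slots of a cycle,

$$E(t)\le C\big(E(t_k)+D[t_k,t]\big),\qquad t_k\le t\le t_{k+1}. \tag{29}$$

For $k=0$, this is (25).

Now put $D_k=D[t_k,t_{k+1}]$ and $s=t_k+2\ell$. Apply the first bound in (18) to the first recovery slot, and the second bound to the second recovery slot. The result is

$$E(s)\le C_1(1+D_k),$$

whatever the state at $t_k$. There are two cases.

- If $D_k\le1$, the measured error at $s$ is at most $E(s)+n(s)\le2C_1+1\le M$. Hence (28) applies.
- If $D_k>1$, then $E(s)\le2C_1D_k$, and (27) applies.

In both cases,

$$E(t_{k+1})\le C\,D_k. \tag{30}$$

For $t\in[t_k,t_{k+1}]$ with $k\ge1$, inequalities (29) and (30) give $E(t)\le CD[t_{k-1},t]$. Since $t_{k-1}\ge\max\{t_0,t-2T\}$, this proves (26). ∎

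Theorem 1 has three immediate consequences.

(i) For any $\lambda>0$ and all $t\ge t_0$,

$$E(t)\le Ce^{\lambda T}e^{-\lambda(t-t_0)}E(t_0)+2CT\operatorname*{ess\,sup}_{[t_0,t]}\delta+C\sup_{[t_0,t]}n .$$

This is global exponential ISS with linear gain and no restriction on amplitudes.

(ii) With exact measurements and parameters, the last two terms can be replaced by $C\int_{t_0}^t(\|w\|+\|d\|)$. This is iISS. Together with (i), it gives the Strong iISS estimates of [1], now for the model (3)–(4).

(iii) If $\delta$ and $n$ vanish identically, tracking is exact from time $t_0+T$ onward. If they vanish from some time $t_*\ge t_0$ onward, tracking is exact from time $t_*+2T$ onward.

The next result removes the feasibility and thrust conditions on the reference, at the cost of an offset.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\xi_{\rm ref}$ be a known curve with Lipschitz velocity. For all $\varepsilon,T>0$, there are a controller and a constant $C$, depending also on $\varepsilon$, $T$ and the Lipschitz constant, such that*

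$$\|\xi(t)-\xi_{\rm ref}(t)\|+\|v(t)-\dot\xi_{\rm ref}(t)\|\le\varepsilon+C\,D[\max\{t_0,t-2T\},\,t]$$

*for every initial state and all $t\ge t_0+T$.*

*Proof.* Let $F_{\rm ref}=m_0(g\mathbf e_3-\ddot\xi_{\rm ref})$, which is essentially bounded. Take $h\le T/6$ and divide each window $[kh,(k+1)h]$ into six equal parts. Let $F_d$ vanish on the odd parts and equal constants $F_2,F_4,F_6$ on the even parts. Set $F_2=m_0g\mathbf e_3$. As in Case (b) of Lemma 3, choose $F_4,F_6$ so that the zeroth and first moments of $F_d-F_{\rm ref}$ over the window vanish. Rescaling the window to unit length shows that these vectors are bounded independently of $h$ and $k$.

Integrate (6) from $(\xi_{\rm ref}(0),\dot\xi_{\rm ref}(0))$. By the moment identities (12), $(\xi_d,v_d)$ agrees with $(\xi_{\rm ref},\dot\xi_{\rm ref})$ at the end of every window. In between, the difference is $O(h+h^2)$, with a constant independent of $h$. Fix $h$ so that it is at most $\varepsilon$.

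On each odd part, merge onto a holding frame for the next vector $F_i$, and follow that frame on the even part. Start with body rate $\dot b_0\times b_0$ at time zero. Every merge then begins with that rate, so $\Omega_d$ is bounded and Lipschitz. Condition (7) holds with $c=m_0gh/6$. Theorem 1, applied to this reference, gives the claim. ∎

## V. CASE OF STUDY: A QUAD TILT-ROTOR AIRCRAFT

We examine the two scenarios of [1] analytically. No simulations are reported.

### A. First Scenario: A Flip That the Attitude Sensor Misses

Take a hovering reference with $R_d=I$, exact parameters, $b=\mathbf e_3$ and $w=d=0$. The vehicle starts at rest at the desired position, but upside down, with $R=\operatorname{diag}(1,-1,-1)$. Let $N$ be this same constant half-turn, so that the sensor initially reports $Y_R=I$. The other sensors are exact, and $n\equiv\pi$.

Consider the cascade law of [1] with position gain $[k_pI\ \ k_vI]$, where $k_p,k_v>0$, and with preferred attitude $I$. While the altitude loss $y=\mathbf e_3^\top\xi_e$ and its derivative are nonnegative, the commanded attitude is $I$. The measured attitude error and the torque are then zero, and

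$$\ddot y=2g+k_py+k_v\dot y,\qquad y(t_0)=\dot y(t_0)=0.$$

Hence $y$ grows exponentially, and that law is not ISS with respect to sensor errors.

With the controller of Theorem 1, $E(t)\le C\pi$ for all $t\ge t_0+T$. If the sensor is repaired, exact hovering resumes within time $2T$.

### B. Second Scenario: A Rhodonea Curve in Turbulence

The rhodonea reference of [1] has horizontal acceleration, so $f_d\ge m_0g$. Its derivatives of orders two to four are bounded. The preferred attitude $R_{\rm pref}$ is a rotation about $\mathbf e_3$, and $b_0$ tilts by at most $\pi/4$. Both have bounded first and second derivatives. The angle between $R_{\rm pref}b_0$ and $F_d$ is therefore at most $3\pi/4$. Thus

$$R_d=\mathcal A(R_{\rm pref}b_0,\,F_d/f_d)\,R_{\rm pref}$$

satisfies Assumption 3 for every $h>0$, and the settling time can be prescribed freely.

Now let the perturbations be jointly measurable random processes, and fix the choices in the controller to be Borel measurable. Estimate (26) holds along each sample path. For $p\ge1$ and $t\ge t_0+2T$, Minkowski's inequality gives

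$$\big(\mathbb E\,E(t)^p\big)^{1/p}\le2CT\sup_\sigma\big(\mathbb E\,\delta(\sigma)^p\big)^{1/p}+C\Big(\mathbb E\sup_{[t-2T,t]}n^p\Big)^{1/p}.$$

For example, let the force and torque be stationary Gaussian processes, such as outputs of Dryden filters, and let the sensor errors be bounded. Then every moment of the tracking error is bounded uniformly in time, although the perturbations are neither bounded nor of finite energy. The quadratic drag simulated in [1] depends on the state, and we claim no a priori bound in its presence.

## VI. COMPARATIVE ANALYSIS

Table I compares the closest guarantees.

**Table I. Guarantees of closely related controllers**

| Reference | Without perturbations | Perturbations | Sensor errors | Upper input limits |
|---|---|---|---|---|
| [1] | Global asymptotic, for the error model | Force, Strong iISS | Not included | No |
| [13] | Global asymptotic, semi-global exponential | Sufficiently small | Sufficiently small | Yes |
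| [14] | Practical, for all smooth references | Practical ISS left open | Not included | No |
| Theorem 1 | Global, exact after a fixed time | Force and torque of any size, linear gain | Any size, linear gain | No |

Within the error model of [1], the restriction on the force amplitude can be removed directly. In the notation of that paper, take $t_0=0$, $r_0=\|x(0)\|$ and $y=V_1^{1/2}$. The bounds in its proof give constants $a,\kappa>0$ with

$$\|x_2(t)\|\le\kappa r_0e^{-at},\qquad \dot y\le(-2a+\kappa r_0e^{-at})y+\kappa r_0e^{-at}+\kappa\|w\|.$$

Put $\chi=e^{\kappa r_0/a}-1$. By convexity of the exponential, the transition factor from $\sigma$ to $t$ is at most $e^{-2a(t-\sigma)}(1+\chi e^{-a\sigma})$. Hence, with $C$ depending on the gains and the reference,

$$\|x(t)\|\le C(1+\chi)r_0e^{-at}+C(1+\chi e^{-at})\|w\|_\infty .$$

ISS follows from $\chi e^{-at}\|w\|_\infty\le\chi^2e^{-2at}+\|w\|_\infty^2$. This argument needs an attitude error that decays independently of all perturbations. Section V-A shows that it cannot extend to sensor errors.

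Several restrictions in our results cannot be removed.

1. *The gain cannot be sublinear.* Shift the initial position by a vector $p$ and set $n_\xi\equiv-p$. The measurements do not change, so the whole trajectory is shifted by $p$. Any controller that tracks with exact sensors therefore has limiting position error $\|p\|$.

2. *The thrust must be unbounded.* A sufficiently large constant force defeats any bounded thrust.

3. *Condition (7) cannot simply be deleted.* Take $f_d\equiv0$, $R_d=I$, $b=b_0=\mathbf e_3$ and $D\equiv0$. Let the only initial error be $v_e=-\varepsilon\mathbf e_3$. For small $\varepsilon$, (25) forces $\theta(R,I)<\pi/2$ on $[t_0,t_0+T]$. Then (20) gives $\mathbf e_3^\top\dot v_e\le0$ there, which contradicts (26).

4. *A locally Lipschitz memoryless law cannot satisfy Definition 1.* With $D\equiv0$, fix all initial data except the attitude. The attitude error at times $t\in[t_0,t_0+T]$ would then define a contraction of $\mathrm{SO}(3)$ to a point. This is the known obstruction of [9].

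5. *The offset in Corollary 1 cannot be zero in general.* If the required force passes through zero and reverses direction after time $t_0+T$, exact tracking would need a jump in attitude [14, Theorem 1].

## VII. CONCLUSIONS

Under Assumptions 1–3, an underactuated rigid body with unsaturated inputs can be made globally ISS with respect to forces, torques, sensor errors and model errors at once. The gain is linear, and the bound forgets the initial state and past perturbations after a fixed time. The key step is a recovery maneuver that learns the effect of the thrust from velocity measurements, at a speed proportional to the measured error.

### A. Future Work

Theorem 1 establishes which robustness is attainable, and its constants have not been optimized. The recovery maneuver uses discontinuous thrust whose peak grows quadratically with the measured error. Extensions to rotor lag, sensor delay and state-dependent drag remain open. So does the question of how much sensor error can be tolerated under given actuator limits.
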